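# Why Proportional? A Short Proof of Schlag's Characterization of Improving Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals in a finite population choose among finitely many actions. Payoffs are drawn independently from unknown, finitely supported distributions on a given bounded interval. Each individual observes the action and payoff of one other individual, and sampling is symmetric. Schlag showed that a rule using only this observation and the individual's own action and payoff never lowers expected payoffs if and only if it imitates and its net switching probabilities are nonnegative multiples of payoff differences. We give a short, self-contained proof of the full theorem. Linearity follows from a single identity between lotteries with equal means. The identity holds for all pairs of payoffs at once, including equal payoffs and the endpoints of the interval.

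*JEL Classification Number:* C72, C79

*Keywords:* imitation, social learning, multi-armed bandit, improving rule, proportional imitation.

## 1 Introduction

Someone who sees a neighbor do well cannot tell whether the neighbor chose well or was lucky. Schlag [5, 6] asked which ways of reacting to one such observation are safe. In his model a finite population faces a multi-armed bandit with bounded, independent payoffs, and individuals sample one another symmetrically. A rule is *improving* if it never lowers the expected payoff of a randomly selected individual, whatever the bandit and whatever the actions currently in use. His main theorem says that the improving rules are exactly those with two properties:

- an individual either keeps her action or takes the one she observed, and
- for any two actions, the net probability of switching from the first to the second is a nonnegative constant times the difference in realized payoffs.

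His selection of the proportional imitation rule, and with it his derivation of the replicator dynamic, rests on this theorem. We give a simpler proof of it, under the same assumptions.

The difficulty lies in the second property. The argument in [5] compares a sure payoff with lotteries on either side of it. This gives a slope for each interior payoff. One must then show that these slopes agree, and deal separately with equal payoffs and with the endpoints of the interval.

We use one comparison instead. Two actions with equal means generate no net switching. Given payoffs $x$ and $y$, let the first action toss a fair coin between the sure payoff $x$ and a lottery with mean $y$ on the two endpoints. Let the second action do the same with $x$ and $y$ exchanged. These actions have equal means, and there are four ways the two coins can fall. Two of the four again pair equal means, so they contribute nothing. The other two must therefore cancel. This expresses net switching at $(x,y)$ through its values at the endpoints, and the expression is proportional to $y-x$.

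Sections 2 and 3 set out the model. Section 4 proves the lemma just described. Section 5 states the theorem, and Section 6 discusses earlier work and what we borrow from it. The Appendix derives the theorem from the lemma. No outside result is used in the proofs.

## 2 Payoffs and Sampling

Fix a population $W$ of $N\ge 2$ individuals, a finite set $A$ of at least two actions, and real numbers $\alpha<\omega$. A *lottery* is a probability distribution $P$ with finite support in $[\alpha,\omega]$. Its mean is $\mu(P)$, and $\delta_x$ is the lottery that pays $x$ for sure. A *multi-armed bandit* assigns a lottery $P_i$ to each action $i$, and we write $\pi_i=\mu(P_i)$. A *state* $s\in A^W$ lists the actions currently chosen.

Each individual draws a payoff from the lottery of her action, independently of all other events. Individual $c$ then observes the action and payoff of individual $d$ with probability $z_{cd}$. These probabilities are fixed and satisfy
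$$z_{cc}=0,\qquad \sum_{d\in W}z_{cd}=1,\qquad z_{cd}=z_{dc}.$$
The last condition says that sampling is *symmetric*.

## 3 Improving Rules

A *behavioral rule* is any function $F:A\times[\alpha,\omega]\times A\times[\alpha,\omega]\to\Delta(A)$, where $\Delta(A)$ is the set of probability distributions on $A$. An individual who obtained $x$ from action $i$, and saw $y$ obtained from action $j$, next chooses $k$ with probability $F(i,x,j,y)_k$. The rule need not be continuous, and it may depend on the names of the actions. It is *imitating* if $F(i,x,j,y)_k=0$ whenever $k\notin\{i,j\}$.

Given a bandit, put
$$F_{ij}^k=\sum_{x,y}F(i,x,j,y)_k\,P_i(x)P_j(y),\qquad \Gamma_{ij}=\sum_{k\in A}F_{ij}^k\,(\pi_k-\pi_i).$$
Thus $\Gamma_{ij}$ is the expected gain of a user of $i$ who observes a user of $j$. The *expected improvement* in state $s$ is
$$EIP_F(s)=\frac1N\sum_{c,d\in W}z_{cd}\,\Gamma_{s(c)s(d)}. \tag{1}$$
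The rule $F$ is *improving* if $EIP_F(s)\ge0$ in every state and every bandit.

## 4 A Lemma on Lotteries

For a function $g:[\alpha,\omega]^2\to\mathbb R$ and lotteries $P,Q$, let
$$G(P,Q)=\sum_{x,y}g(x,y)\,P(x)Q(y).$$
This expression is linear in $P$ and in $Q$. In the application, $g(x,y)$ is the net probability of switching from an action that paid $x$ to an action that paid $y$. The lemma says that if expected net switching never favors the lower mean, then $g$ is proportional to the payoff difference.

**Lemma 1** *Suppose that*
$$\big(\mu(Q)-\mu(P)\big)\,G(P,Q)\ge0\quad\text{for all lotteries }P,Q. \tag{2}$$
*Then $g(x,y)=\sigma\,(y-x)$ for all $x,y\in[\alpha,\omega]$, where $\sigma=g(\alpha,\omega)/(\omega-\alpha)\ge0$.*

**Proof.** We first show that
$$\mu(P)=\mu(Q)\quad\text{implies}\quad G(P,Q)=0. \tag{3}$$
For $0<t\le1$, the mean of $(1-t)Q+t\delta_\omega$ exceeds that of $(1-t)P+t\delta_\alpha$. By (2),
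$$G\big((1-t)P+t\delta_\alpha,\ (1-t)Q+t\delta_\omega\big)\ge0 .$$
The left side is a polynomial in $t$, so letting $t\to0$ gives $G(P,Q)\ge0$. Exchanging $\delta_\alpha$ and $\delta_\omega$ gives $G(P,Q)\le0$, which proves (3).

Now let $L_x$ be the lottery on $\{\alpha,\omega\}$ with mean $x$, so that $L_x(\omega)=\frac{x-\alpha}{\omega-\alpha}$. For any $x,y\in[\alpha,\omega]$, the lotteries $\frac12(\delta_x+L_y)$ and $\frac12(\delta_y+L_x)$ have equal means. Applying (3) to them and expanding,
$$0=g(x,y)+G(\delta_x,L_x)+G(L_y,\delta_y)+G(L_y,L_x).$$
The two middle terms vanish by (3). Hence
$$g(x,y)=-G(L_y,L_x). \tag{4}$$

The right side involves only four values of $g$. By (3), $g(\alpha,\alpha)=g(\omega,\omega)=0$. By (4) with $(x,y)=(\alpha,\omega)$, we have $g(\omega,\alpha)=-g(\alpha,\omega)$. So (4) reads
$$g(x,y)=g(\alpha,\omega)\big[L_y(\omega)L_x(\alpha)-L_y(\alpha)L_x(\omega)\big]=g(\alpha,\omega)\big[L_y(\omega)-L_x(\omega)\big]=\sigma\,(y-x).$$
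Finally, (2) with $P=\delta_\alpha$ and $Q=\delta_\omega$ gives $\sigma\ge0$. ■

## 5 The Characterization

We can now state Schlag's theorem ([5], Theorem 1), in the setting of Sections 2 and 3.

**Theorem 1** *A behavioral rule $F$ is improving if and only if both of the following hold:*

*i) $F$ is imitating;*

*ii) for each pair of distinct actions $i,j$ there is a number $\sigma_{ij}=\sigma_{ji}\in\left[0,\frac1{\omega-\alpha}\right]$ with*
$$F(i,x,j,y)_j-F(j,y,i,x)_i=\sigma_{ij}\,(y-x)\qquad\text{for all }x,y\in[\alpha,\omega].$$

Sufficiency is a direct calculation. For necessity it is enough to look at states in which all individuals but one choose the same action. In such a state the sampling probabilities drop out of (1). One bandit then forces imitation, and what remains of (1) is hypothesis (2) of the lemma.

**Proof.** See the Appendix.

**Remark 1** *The theorem also holds if rules are defined, and lotteries are supported, only on a set $X\subseteq[\alpha,\omega]$ that contains $\alpha$ and $\omega$, with $x,y\in X$ in ii).* The proof is unchanged, since it treats a pair $(x,y)$ using no payoffs other than $x,y,\alpha,\omega$.

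## 6 Discussion

We compare the proof with the original one and then record the sources of its ingredients.

In [5], linearity is obtained in four stages:

1. The equality $g(x,x)=0$ is attributed to symmetry.
2. For $y<x<z$, the sure payoff $x$ is compared with lotteries on $\{y,z\}$. This gives $g(x,\cdot)$ a slope $\sigma_{ij}(x)$ for each interior $x$.
3. The two actions exchange roles, which shows that the slope does not depend on $x$.
4. The formula is extended to the closed interval, on the ground that the values of $\alpha$ and $\omega$ played no part.

Statements (3) and (4) replace all four stages. They need no ordering of payoffs, no slope function and no distinction between interior and boundary.

The last stage requires more than the remark made in [5]. Take two actions and the imitating rule that copies with probability $\frac{\max\{y-x,0\}}{2(\omega-\alpha)}$, except that it copies for sure when $(x,y)=(\alpha,\omega)$. Its net switching function satisfies the inequality in (2) whenever one of the two lotteries is a sure payoff. Indeed, if that payoff is interior then the exceptional pair never occurs, and if it is an endpoint then every term has the right sign. Yet the rule violates ii). So a proof based on comparing sure payoffs with lotteries must add an argument with two risky actions. In our proof, the comparison behind (4) already is such an argument.

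Several ingredients are not ours. The theorem, the pairing of terms by symmetric sampling, and the bandit used to force imitation are Schlag's [5]. He also locates a zero of expected net switching at a point where two means coincide, which is a special case of (3). Börgers, Morales and Sarin [1] study learning from one's own payoff alone. They pass by continuity to environments with equal means, and they obtain linearity by replacing a sure payoff with a lottery on the endpoints. We use both devices. Morales [3] studies the related condition of absolute expediency for imitation. Oyarzun and Ruf [4] obtain antisymmetric net switching under a stochastic dominance criterion. Expanding a bilinear form at a midpoint is the standard polarization argument, and bilinear forms on lotteries are familiar from Fishburn [2].

What we add is the crossed pair $\frac12(\delta_x+L_y)$, $\frac12(\delta_y+L_x)$, which makes the means equal for arbitrary $x$ and $y$ and yields (4). We have not seen this step elsewhere. Our detailed comparison is with the text of [5]. We have not checked it against the proofs in the journal version [6] or in [1–4], and our account of their methods is from memory.

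## A The Proof of Theorem 1

**Proof.** For $i\ne j$ let $g_{ij}(x,y)=F(i,x,j,y)_j-F(j,y,i,x)_i$, and form $G_{ij}$ from $g_{ij}$ as in Section 4. If $F$ is imitating, then $\Gamma_{ij}=F_{ij}^j(\pi_j-\pi_i)$, and therefore
$$\Gamma_{jj}=0,\qquad \Gamma_{ij}+\Gamma_{ji}=(\pi_j-\pi_i)\,G_{ij}(P_i,P_j)\quad(i\neq j). \tag{5}$$

*Sufficiency.* Under i) and ii), (5) gives $\Gamma_{jj}=0$ and $\Gamma_{ij}+\Gamma_{ji}=\sigma_{ij}(\pi_j-\pi_i)^2\ge0$ for $i\ne j$. Since $z_{cd}=z_{dc}$,
$$EIP_F(s)=\frac1{2N}\sum_{c,d\in W}z_{cd}\big(\Gamma_{s(c)s(d)}+\Gamma_{s(d)s(c)}\big)\ge0 .$$

*Necessity.* Let $F$ be improving and let $i,j\in A$, possibly equal. Take the state in which one individual $c$ chooses $i$ and everyone else chooses $j$. Individual $c$ contributes $\Gamma_{ij}$ to the sum in (1), and each $d\ne c$ contributes $z_{dc}\Gamma_{ji}+(1-z_{dc})\Gamma_{jj}$. Since $\sum_d z_{dc}=\sum_d z_{cd}=1$, in every bandit
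$$\Gamma_{ij}+\Gamma_{ji}+(N-2)\,\Gamma_{jj}\ge0. \tag{6}$$

To prove i), fix $x,y\in[\alpha,\omega]$. Let $P_i=P_j=\frac13(\delta_x+\delta_y+\delta_\omega)$, and let all other actions pay $\alpha$ for sure. Then $\pi_i=\pi_j>\alpha$ and no action has a higher mean, so $\Gamma_{ji}\le0$ and $\Gamma_{jj}\le0$. By (6),
$$0\le\Gamma_{ij}=-(\pi_i-\alpha)\sum_{k\notin\{i,j\}}F_{ij}^k .$$
Hence $F_{ij}^k=0$ for all $k\notin\{i,j\}$. As $P_i(x)P_j(y)>0$, it follows that $F(i,x,j,y)_k=0$ for these $k$. So $F$ is imitating.

To prove ii), let $i\ne j$. By (5) and (6), $(\pi_j-\pi_i)\,G_{ij}(P_i,P_j)\ge0$ for all lotteries $P_i,P_j$. Lemma 1 gives $g_{ij}(x,y)=\sigma_{ij}(y-x)$ with $\sigma_{ij}=g_{ij}(\alpha,\omega)/(\omega-\alpha)\ge0$. Since $g_{ij}$ is a difference of probabilities, $\sigma_{ij}\le\frac1{\omega-\alpha}$. Since $g_{ji}(x,y)=-g_{ij}(y,x)$, we have $\sigma_{ji}=\sigma_{ij}$. ■
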